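# Near-Optimal Online Conformal Prediction with Adversarial Semi-Bandit Feedback via Median Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online conformal prediction against an adaptive adversary when the learner sees the true label only if its prediction set contains it. For $K$ thresholds and $T$ rounds, Yang, Kim and Park (2026) bound the excess of the miscoverage rate over the target $\alpha$ by $\tilde O(\sqrt{K/T})$ plus residual terms, and give no bound on set size. We give an algorithm whose miscoverage rate never exceeds $\alpha$. Its average normalized set size exceeds that of each fixed threshold by at most $\tilde O((B+1)/(\alpha T))$, where $B$ is the largest number of misses by which that threshold overshoots its allowance on a time interval. The algorithm need not know $B$. The bound is polylogarithmic in $K$ and has no $T^{-1/2}$ term. It is optimal up to logarithmic factors, even under full feedback. We also prove that a $T^{-1/2}$ term is unavoidable if covered labels are hidden or if the candidate sets are not nested.

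## 1 Introduction

Conformal prediction reports uncertainty through a set of plausible labels (Vovk et al., 2005). Its online form asks that the sets miss at most a fraction $\alpha$ of an arbitrary data stream (Gibbs and Candès, 2021). The whole label space always meets this requirement, so a useful guarantee must also control the size of the sets.

Labels are often hard to obtain. A user can point to the right answer in a list, but may be unable to supply an answer that the list omits. Ge et al. (2025) call this *semi-bandit feedback* and analyze it for i.i.d. data. Yang, Kim and Park (2026) allow an adaptive adversary. Their main theorem states that, with high probability, their algorithm OCP-Unlock+ has miscoverage rate

$$\mathrm{MC}(T)\le\alpha+\tilde O\big(\sqrt{K/T}\big)+o(1)+C_{\mathrm{MC}}(T).\tag{1}$$

This bound is polynomial in $K$ and comes with no size guarantee. Moreover, the residual $C_{\mathrm{MC}}(T)$ contains $\mathrm{MC}(T)-\alpha$ as a summand (Section 3).

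In the same model, we replace (1) by $\mathrm{MC}(t)\le\alpha$ for all $t$, and we determine the resulting cost in set size up to logarithmic factors. Against a fixed threshold, this cost is governed by the threshold's *burst*, its worst excess of misses on a time interval. For fixed $\alpha$, our algorithm's excess size is $\tilde O(1/T)$ against thresholds of logarithmic burst. It is $\tilde O(T^{-1/2})$ against valid thresholds on i.i.d. data, and corrupted rounds add to these bounds only linearly.

The algorithm uses exponential weights on set sizes and removes thresholds whose estimated burst is too large. Two observations drive the analysis. First, exploring at the median of the weights is enough to estimate bursts, and it costs nothing in expected size. Second, for nested sets the weights can move far only if much weight is removed. Each removal lowers the size regret by enough to pay for the movement.

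## 2 Related Work

### 2.1 Online Conformal Prediction

Gradient updates of the threshold give long-run coverage on every sequence, and some need only the coverage bit (Gibbs and Candès, 2021; Angelopoulos et al., 2024). Set size is harder to control. Srinivas (2025) shows that one cannot match both the size and the coverage of the best valid interval on arbitrary sequences. Liu (2026) studies the size cost of a hard miscoverage budget for stochastic data.

The closest adversarial size guarantee is that of Yeh et al. (2026). With full feedback and convex Lipschitz costs, they bound average regret and excess miscoverage by $O(\sqrt{(v+1)/T})$ against thresholds with at most $v$ misses in total. Such thresholds have burst at most $v$, so on a finite grid our size bound is $\tilde O((v+1)/(\alpha T))$. Our bound also applies to thresholds that use all $\alpha T$ permitted misses.

### 2.2 Online Conformal Prediction with Partial Feedback

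Ge et al. (2025) obtain $\tilde O(\sqrt T)$ regret on i.i.d. data for losses that are Lipschitz in the coverage level. Gollapudi et al. (2026) observe only the coverage bit and the cost. They obtain adversarial coverage error $O(T^{-1/2})$ after initialization, and size regret $\tilde O(\sqrt{KT})$ against randomized policies on i.i.d. data. Neither paper bounds set size on adversarial data.

### 2.3 Online Learning with Long-Term Constraints

Sublinear regret against every action that is feasible in hindsight is impossible (Mannor et al., 2009; Immorlica et al., 2022). Liakopoulos et al. (2019) therefore compare with actions that are feasible on every window of length $w$. Braverman et al. (2025) obtain regret $\tilde O(\sqrt{wT})$ for such benchmarks, and Braverman et al. (2026) continue this line.

We claim no priority for window benchmarks, or for bounds of the form $B+\sqrt T$ under full feedback. Our contribution is to remove the $\sqrt T$ term under semi-bandit feedback. By Theorem 2(c), no result for unstructured experts in this protocol can do so.

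## 3 Online Conformal Prediction with Adversarial Feedback

Fix $\alpha\in(0,1/2)$, a horizon $T\ge2$, and a set $\Pi\subset[0,1]$ of $K\ge2$ thresholds containing $0$. In round $t$, the adversary chooses a scoring function $f_t:\mathcal X\times\mathcal Y\to[0,1]$ and an example $(x_t,y_t)$. These may depend on all earlier rounds, but not on the learner's current random draw. The learner sees $f_t$ and $x_t$, chooses $\pi_t\in\Pi$, and outputs $\hat C_{\pi_t}(x_t)$, where

$$\hat C_\pi(x_t)=\{y\in\mathcal Y:f_t(x_t,y)\ge\pi\}.$$

Let $m_t(\pi)=\mathbb 1(y_t\notin\hat C_\pi(x_t))$. The learner observes $m_t(\pi_t)$, and observes $y_t$ if $m_t(\pi_t)=0$.

Let $v_t(\pi)=|\hat C_\pi(x_t)|/|\mathcal Y|$, where $|\cdot|$ is cardinality or any other finite measure on $\mathcal Y$. We evaluate the learner by

$$\mathrm{MC}(t)=\frac1t\sum_{s=1}^t m_s(\pi_s),\qquad \mathrm{Gap}(\pi)=\frac1T\sum_{t=1}^T\big(v_t(\pi_t)-v_t(\pi)\big).$$

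Thus $|\mathcal Y|\,\mathrm{Gap}(\pi)$ is the learner's average set size minus that of $\pi$. The burst of $\pi$ on the realized sequence is

$$\mathrm{Burst}(\pi)=\max_I\sum_{t\in I}\big(m_t(\pi)-\alpha\big),$$

where $I$ ranges over the intervals of $[T]$, including the empty one. This is the burstiness parameter of Cruz (1991), applied to misses.

**The residual in (1).** Let $N_1$ and $N_0$ count the missed and covered rounds. By the definitions following Lemma 1 of Yang et al., $C_{\mathrm{MC}}(T)$ is a vanishing term plus

$$\frac{\alpha N_1}{T}\Big(\frac{1-\alpha}{\alpha}-\frac{N_0}{N_1}\Big)=\mathrm{MC}(T)-\alpha .$$

The quantity to be bounded therefore appears on both sides of (1).

## 4 Online Conformal Prediction as Threshold Elimination

We first give a sampling rule and an estimator (Section 4.2). We then bound the movement of exponential weights on nested sets (Section 4.3) and combine the two (Section 4.4).

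### 4.1 Problem Re-formulation

Write the thresholds as $\pi^{(1)}>\dots>\pi^{(K)}=0$, and identify $\pi^{(k)}$ with $k$. Larger indices give larger sets. Hence $v_t(k)$ is nondecreasing in $k$, while $m_t(k)$ and $\mathrm{Burst}(k)$ are nonincreasing. Threshold $K$ never misses, and the learner knows $v_t$ before it acts.

For a confidence level $\delta\in(0,1)$, put

$$L=\ln(2KT/\delta),\qquad \beta=4L+1,\qquad D=\log_2(2K).$$

The notation $\tilde O$ hides powers of $L$. We write $\mathrm{TV}(p,p')=\sum_k(p(k)-p'(k))_+$.

### 4.2 Design of the Estimator

Let $p$ be a distribution on $[K]$ with distribution function $F$ and median $c=\min\{k:F(k)\ge1/2\}$. Its *lower half* is the distribution

$$p^-(k)=\begin{cases}2p(k)&k<c,\\ 1-2F(c-1)&k=c,\\ 0&k>c.\end{cases}$$

Note that $p^-(c)>0$. The *upper half* $p^+=2p-p^-$ is a distribution supported on $\{k\ge c\}$.

Given $p_t$ with median $c_t$, **median sampling** plays $c_t$ with probability $1/4$ and otherwise draws $\pi_t$ from $p_t^-$. Let $q_t=\sum_kp_t^-(k)(1-m_t(k))$ and define

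$$\hat m_t(k)=\begin{cases}0&k>c_t,\\ 1-1/q_t&k\le c_t\text{ and }m_t(\pi_t)=m_t(k)=0,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

If the round is covered, then $y_t$ is observed and $q_t\ge p_t^-(c_t)>0$. If it is missed, (2) does not involve $y_t$. So the estimator is computable.

The weight $1/q_t$ on covering thresholds follows Yang et al. (2026), and the use of exponential moments follows Auer et al. (2002). Median sampling removes the need for their bonus terms.

**Lemma 1.** *Let $\mathbb E_t$ denote expectation over the draw of $\pi_t$, given the past and $(f_t,x_t,y_t)$. Then:*

1. $\langle p_t^-,\hat m_t\rangle=m_t(\pi_t)$.
2. $\mathbb E_t\exp\big((\hat m_t(k)-m_t(k))/4\big)\le1$ *for every $k$.*
3. $\mathbb E_t\exp\big((v_t(\pi_t)-\langle p_t,v_t\rangle)/2\big)\le1$.

The factors $1/4$ and $1/2$ do not shrink with $T$, so both cumulative errors are at most $O(L)$ with high probability. The proof is in Appendix B.

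### 4.3 From Size Regret to Weight Movement

Fix $a>0$, and start with $S\equiv0$ and $l=1$. In each round, add a nondecreasing vector $v_t$ to $S$ and form

$$p_t(k)\propto\mathbb 1(k\ge l)\,e^{-S(k)/a}.\tag{3}$$

Then replace $l$ by any value in $\{l,\dots,K\}$. Let $\kappa_t$ be the $p_t$-mass removed in this way.

**Lemma 2.** *After any number of rounds, with $\kappa=\sum_t\kappa_t$ and the current values of $S$ and $l$,*

$$\sum_t\langle p_t,v_t\rangle\le S(l)+a\ln K-a\kappa,\qquad \sum_t\mathrm{TV}(p_t,p_{t+1})\le D(1+\kappa).$$

The first inequality is the usual lookahead argument (cf. Kalai and Vempala, 2005), keeping the gain from removals. The second relies on nestedness. The proof is in Appendix C.

### 4.4 Tailoring Exponential Weights for Online Conformal Prediction

The algorithm keeps a *backlog* $Q(k)$ of estimated excess misses, updated by the queue recursion of Lindley (1952). It also keeps a *balance*, equal to $\alpha$ times the number of rounds played minus the number of misses. When the balance is low it outputs the full set, a fallback also used by Gollapudi et al. (2026).

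The inputs are a scale $b\ge\beta$ and an integer $J\ge0$. The case $J=0$ contains the main idea, and the extra scales handle unknown bursts. Set $\omega_i=2^{-i-1}$ for $1\le i\le J$, and $\omega_0=1-\sum_{i\ge1}\omega_i>1/2$. A *stage* with scale $b$ uses

$$b_i=2^ib,\quad \bar b=\sum_{i=0}^J\omega_ib_i,\quad a_i=\frac{8Db_i}{\alpha},\quad n=\Big\lceil\frac{6\bar b}{\alpha}\Big\rceil,\quad \Gamma=\frac{10D^2\bar b}{\alpha}.$$

The variable $H$ records the size charged to the current stage.

**Algorithm 1: OCP-Median$(b,J)$.** Start each stage with $S\equiv0$, $Q\equiv0$, $H=0$ and $l_0=\dots=l_J=1$. Repeat the following steps until $T$ rounds have been played.

1. *Saving block.* If the balance is below $1$, play $K$ for $n$ rounds, add $1$ to $H$ in each of them, and reset $Q\equiv0$.
2. *Sampling round.* In the next round $t$, add $v_t$ to $S$. Form $p_t^i$ by (3) with parameters $(a_i,l_i)$, and let $p_t=\sum_i\omega_ip_t^i$. Add $\langle p_t,v_t\rangle$ to $H$. Choose $\pi_t$ by median sampling from $p_t$.
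3. *Backlog.* Set $Q(k)\leftarrow\max\{0,Q(k)+\hat m_t(k)-\alpha\}$ for all $k$.
4. *Removal.* For all $i,k$ with $Q(k)>b_i-1$, set $l_i\leftarrow\max\{l_i,k+1\}$. If $l_0>K$, play $K$ in all remaining rounds.
5. *Doubling.* If $J\ge1$ and $S(l_0)-H\ge2\Gamma$, start a new stage with scale $2b$.

Given the set sizes, a round takes $O(K(J+1))$ operations. The next lemma is deterministic. It shows that the gain from removals pays for the saving blocks.

**Lemma 3.** *After every round of a stage, as long as $l_0\le K$,*

$$H\le\sum_{i=0}^J\omega_iS(l_i)+\Gamma\le S(l_0)+\Gamma .$$

This yields our main result.

**Theorem 1.** *Against every adaptive adversary, OCP-Median satisfies*

$$\mathrm{MC}(t)\le\alpha\quad\text{for all }t\le T$$

*on every sample path. In addition, each of the following holds with probability at least $1-\delta$.*

**(a) Known burst.** *For $B\ge0$, take $J=0$ and $b=B+\beta$. Then every $\pi\in\Pi$ with $\mathrm{Burst}(\pi)\le B$ satisfies*

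$$\mathrm{Gap}(\pi)\le 11\,D^2\,\frac{B+\beta}{\alpha T}.$$

**(b) Unknown burst.** *Take $J=\lceil\log_2T\rceil$ and $b=\beta$. Then every $\pi\in\Pi$ satisfies*

$$\mathrm{Gap}(\pi)\le70\,(J+2)^2D^2\,\frac{\mathrm{Burst}(\pi)+\beta}{\alpha T}.$$

Lemma 3 and Theorem 1 are proved in Appendices D and E. Part (b) also covers common stochastic models without retuning.

**Corollary 1.** *Fix $\pi$, and let $\mu_t$ be the probability that $m_t(\pi)=1$ given the earlier rounds. Let $\epsilon\in[0,1]$ and $A\ge0$. Suppose that almost surely $\sum_{t\in I}\mu_t\le(1-\epsilon)\alpha|I|+A$ for all intervals $I$. Then, with probability at least $1-2\delta$, the algorithm of Theorem 1(b) has*

$$\mathrm{Gap}(\pi)=\tilde O\left(\frac{1+A+\min\{1/\epsilon,\sqrt{\alpha T}\}}{\alpha T}\right).$$

For a valid threshold on i.i.d. data, $A=0$. If a bounded number of rounds are handed to an adversary, $A$ is that bound. If $\mu_t$ has period $w$ and average at most $(1-\epsilon)\alpha$, we may take $A=\alpha w$.

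## 5 Lower Bounds

Call a learner *valid* if $\mathbb E\,\mathrm{MC}(T)\le\alpha$ on every fixed data sequence. This is weaker than the coverage guarantee of Theorem 1.

**Theorem 2.** *Let $|\mathcal Y|=3$. In each case below, every valid learner has a fixed data sequence and a comparator $\pi^*$, with at most $\alpha T$ misses, for which the stated bounds hold.*

**(a) Full feedback.** *Suppose that $y_t$ is revealed after every round, $K\ge3$, and $60\ln T\le B\le\alpha T$. Then*

$$\mathrm{Burst}(\pi^*)\le B,\qquad \mathbb E\,\mathrm{Gap}(\pi^*)\ge\frac{B}{50\alpha T}.$$

**(b) Coverage bit only.** *Suppose that the only feedback is $m_t(\pi_t)$, that $\alpha\le1/8$, and that $R=\min\{K-2,\lfloor\sqrt{\alpha T}\rfloor\}\ge40\ln T$. Then*

$$\mathrm{Burst}(\pi^*)\le4\ln T,\qquad \mathbb E\,\mathrm{Gap}(\pi^*)\ge\frac{R}{50\alpha T}.$$

**(c) No nestedness.** *Suppose that the learner has full feedback and chooses among three set predictors, one of them $\mathcal Y$, which need not be nested. There are universal constants $c,C>0$ such that, if $\alpha\le1/8$ and $\alpha T\ge C\ln^2T$, then*

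$$\mathrm{Burst}(\pi^*)\le4\ln T,\qquad \mathbb E\,\mathrm{Gap}(\pi^*)\ge\frac{c}{\sqrt{\alpha T}}.$$

By part (a), the minimax gap is $\tilde\Theta(B/(\alpha T))$ throughout the stated range, under both full and semi-bandit feedback. Parts (b) and (c) show that the rate $\tilde O(1/T)$ needs both the covered labels and nestedness. The proof is in Appendix F.

## 6 Conclusion

Under adversarial semi-bandit feedback, the miscoverage rate can be kept at most $\alpha$ at all times, at a size cost within logarithmic factors of the full-feedback optimum. The guarantee concerns fixed thresholds on a finite grid and a known horizon, and it measures size relative to $|\mathcal Y|$. We have not optimized the constants or run experiments. The exact logarithmic factors remain open.

## References

- A. Angelopoulos, R. Barber, S. Bates (2024). Online conformal prediction with decaying step sizes. *ICML*.
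- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue (2025). A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue (2026). Optimally pacing budget spending and learning. arXiv:2610.11074.
- R. Cruz (1991). A calculus for network delay, Part I. *IEEE Trans. Inf. Theory*.
- H. Ge, H. Bastani, O. Bastani (2025). Stochastic online conformal prediction with semi-bandit feedback. *ICML*.
- I. Gibbs, E. Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- S. Gollapudi, K. Kollias, K. Munagala, A. Sinop (2026). Efficient online conformal selection with limited feedback. arXiv:2605.14953.
- P. Hall, C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
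- D. Helmbold, N. Littlestone, P. Long (2000). Apple tasting. *Inf. Comput.*
- N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins (2022). Adversarial bandits with knapsacks. *J. ACM*.
- A. Kalai, S. Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos (2019). Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*.
- D. Lindley (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*
- M. Liu (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
- S. Mannor, J. Tsitsiklis, J. Yu (2009). Online learning with sample path constraints. *JMLR*.
- V. Srinivas (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.
- V. Vovk, A. Gammerman, G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
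- J. Yang, K. Kim, S. Park (2026). Online conformal prediction with adversarial semi-bandit feedback via regret minimization. *ICLR*; arXiv:2604.17984.
- C. Yeh, N. Zhang, Y. Yue, A. Wierman (2026). Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662.

## A Preliminary

We use two standard martingale inequalities (see Hall and Heyde, 1980).

**Ville's inequality.** If $(Z_t)$ is adapted and $\mathbb E[e^{Z_t}\mid\mathcal F_{t-1}]\le1$, then for each fixed $s$ and $z>0$,

$$\mathbb P\Big(\exists t\ge s:\sum_{r=s}^tZ_r>z\Big)\le e^{-z}.$$

**Rosenthal's inequality.** For martingale differences $Z_t$ with conditional variances $\sigma_t^2$, and a universal constant $C_4$,

$$\mathbb E\Big(\sum_tZ_t\Big)^4\le C_4\Big[\mathbb E\Big(\sum_t\sigma_t^2\Big)^2+\sum_t\mathbb EZ_t^4\Big].$$

## B Proof of Lemma 1

We drop the subscript $t$ from $p,c,q,m,\hat m$ and $v$.

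**Part 1.** After a miss, $\hat m=1$ on the support of $p^-$. After a covered round, $\langle p^-,\hat m\rangle=1-q/q=0$.

**Part 2.** If $k>c$ or $m(k)=1$, then $\hat m(k)\le m(k)$ surely. Otherwise $k\le c$ covers, so $c$ covers too, and the learner misses with probability $\frac34(1-q)$. Hence

$$\mathbb E_te^{\hat m(k)/4}=\tfrac34(1-q)e^{1/4}+q\Big(1+\frac{1-q}{4q}\Big)e^{-\frac{1-q}{4q}}\le(1-q)+q=1,$$

using $e^{1/4}\le4/3$ and $1+z\le e^z$.

**Part 3.** Let $\mu=v(c)-\langle p^-,v\rangle$ and $Y=v(c)-v(\pi_t)\in[0,1]$. Then $\mathbb E_tY=3\mu/4$. Since $\langle p^+,v\rangle\ge v(c)$, we have $\langle p,v\rangle\ge v(c)-\mu/2$, and so $v(\pi_t)-\langle p,v\rangle\le\mu/2-Y$. By convexity, $e^{-Y/2}\le1-Y/3$ on $[0,1]$. The expectation in question is therefore at most $e^{\mu/4}(1-\mu/4)\le1$. ∎

## C Proof of Lemma 2

**Step 1: Size.** Let $W=\sum_{k\ge l}e^{-S(k)/a}$, which starts at $K$. Adding $v_t$ to $S$ divides $W$ by

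$$\sum_kp_t(k)e^{v_t(k)/a}\ge e^{\langle p_t,v_t\rangle/a}.$$

The removal multiplies $W$ by $1-\kappa_t\le e^{-\kappa_t}$. At the end, $W\ge e^{-S(l)/a}$. Taking logarithms gives the first inequality.

**Step 2: Adding a size vector.** Call $k-l+1$ the *rank* of $k$. For the current distribution $p$, define

$$\Psi=\sum_{k\ge l}p(k)\log_2(k-l+1)\in[0,\log_2K].$$

Since $S$ is nondecreasing, $p$ is nonincreasing in rank. Adding $v_t$ changes $p$ to $p'=gp$, where $g$ is positive and nonincreasing.

Suppose $p'\ne p$, and let $h$ be the largest rank at which $g>1$. The gained mass $p(g-1)$ is nonincreasing on the ranks $1,\dots,h$, so its mean rank is at most $(h+1)/2$. By Jensen's inequality, its mean log-rank is at most $\log_2(h+1)-1$. The lost mass lies at ranks at least $h+1$. Both masses equal $\mathrm{TV}(p,p')$, so $\Psi$ decreases by at least $\mathrm{TV}(p,p')$.

**Step 3: Removal and summing.** Conditioning on the surviving thresholds moves the distribution by $\kappa_t$ in total variation. With the old ranks, this raises $\Psi$ by at most $\kappa_t\log_2K$. Passing to the new ranks can only lower $\Psi$.

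The moves of Step 2 therefore total at most $(1+\kappa)\log_2K$, and the removals total $\kappa$. The triangle inequality gives the second claim. ∎

## D Proof of Lemma 3

Write $Q_t$ for the backlog after sampling round $t$. Since $b_i\ge b$, we always have $l_i\le l_0$. This gives the second inequality of the lemma.

A threshold $k\ge l_i$ enters a sampling round with backlog at most $b_i-1$, and $\hat m_t\le1$. Therefore

$$0\le Q_t(k)\le b_i\quad\text{on the support of }p_t^i.\tag{4}$$

**Step 1: Upper halves move slowly.** We claim that $\mathrm{TV}(p^+,p'^+)\le2\,\mathrm{TV}(p,p')$ for any $p,p'$. Let $c,c'$ be their medians. By symmetry, assume either that $c<c'$, or that $c=c'$ and $p'^+(c)\le p^+(c)$. Then $p'^+(k)>p^+(k)$ only if $k>c$. For such $k$ we have $p^+(k)=2p(k)$ and $p'^+(k)\le2p'(k)$, which proves the claim.

**Step 2: The cost of one move.** Let $t$ and $t+1$ be consecutive sampling rounds of the stage, and put $\tau_t^i=\mathrm{TV}(p_t^i,p_{t+1}^i)$. Decompose

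$$p_t^--p_{t+1}^-=2(p_t-p_{t+1})+(p_{t+1}^+-p_t^+).$$

By (4), $\langle p_t-p_{t+1},Q_t\rangle\le\sum_i\omega_ib_i\tau_t^i$.

Because $\omega_0>1/2$, the median of $p_{t+1}$ is at least the value of $l_0$ after round $t$. Thus $Q_t\le b$ on the support of $p_{t+1}^+$, and $Q_t\ge0$ everywhere. Step 1 gives $\langle p_{t+1}^+-p_t^+,Q_t\rangle\le2b\sum_i\omega_i\tau_t^i$. Altogether,

$$\langle p_t^--p_{t+1}^-,Q_t\rangle\le4\sum_i\omega_ib_i\tau_t^i.\tag{5}$$

**Step 3: Counting saving rounds.** Let $r,\dots,u$ be the sampling rounds between two successive saving blocks of the stage. The balance is always nonnegative, since the learner can miss only when the balance is at least $1$. So the balance is at least $\alpha n$ before round $r$, and it is below $1$ after round $u$.

Put $Q_{r-1}=0$. The backlog recursion gives $\hat m_t-\alpha\le Q_t-Q_{t-1}$. By Lemma 1(1) and summation by parts,

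$$\begin{aligned}\alpha n-1&\le\sum_{t=r}^u\big(m_t(\pi_t)-\alpha\big)\le\sum_{t=r}^u\langle p_t^-,Q_t-Q_{t-1}\rangle\\&=\langle p_u^-,Q_u\rangle+\sum_{t=r}^{u-1}\langle p_t^--p_{t+1}^-,Q_t\rangle\le2\bar b+4\sum_i\omega_ib_i\sum_{t=r}^{u-1}\tau_t^i .\end{aligned}$$

The last step uses $p_u^-\le2p_u$, (4) and (5). Since $\alpha n/2\ge3\bar b\ge2\bar b+1$, we get

$$n\le\frac8\alpha\sum_i\omega_ib_i\sum_{t=r}^{u-1}\tau_t^i .$$

Sum this over all saving blocks of the stage except the first, including any block in progress. Let $\kappa^i$ be the total mass removed at scale $i$. By the second inequality of Lemma 2, the stage has had at most $n+\sum_i\omega_ia_i(1+\kappa^i)$ saving rounds.

**Step 4: Summing.** By the first inequality of Lemma 2, the sampling rounds contribute at most $\sum_i\omega_i\big(S(l_i)+a_i\ln K-a_i\kappa^i\big)$ to $H$. The terms in $\kappa^i$ cancel. Since $1+\ln K\le D$ and $D\ge2$,

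$$H-\sum_i\omega_iS(l_i)\le n+(1+\ln K)\frac{8D\bar b}{\alpha}\le(7+8D^2)\frac{\bar b}{\alpha}\le\Gamma.\qquad∎$$

## E Proofs of Theorem 1 and Corollary 1

**Step 1: Coverage.** The balance starts at $0$. It decreases only at a miss, by less than $1$, and a miss is possible only when the balance is at least $1$. So it stays nonnegative, which means $\mathrm{MC}(t)\le\alpha$ for all $t$.

**Step 2: A good event.** Apply Ville's inequality to Lemma 1(2) for each threshold and each starting round, and once to Lemma 1(3). Use zero increments outside sampling rounds. Except with probability $(KT+1)e^{-L}\le\delta$,

$$\sum_{t\in I}\big(\hat m_t(k)-m_t(k)\big)\le4L$$

for every $k$ and every interval $I$ of sampling rounds, and

$$\sum_{\text{sampling }t}\big(v_t(\pi_t)-\langle p_t,v_t\rangle\big)\le2L.$$

We work on this event.

The backlog $Q(k)$ equals $\sum_{t\in I}(\hat m_t(k)-\alpha)$ for some possibly empty interval $I$ of sampling rounds. Hence $Q(k)\le\mathrm{Burst}(k)+4L$. Threshold $k$ is removed at scale $i$ only if $Q(k')>b_i-1$ for some $k'\ge k$, and $\mathrm{Burst}(k')\le\mathrm{Burst}(k)$. Therefore

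$$\mathrm{Burst}(k)+\beta\le b_i\quad\Longrightarrow\quad l_i\le k\text{ throughout the stage}.\tag{6}$$

Taking $k=K$ shows that $l_0\le K$ always. Also, with $H$ and $S$ evaluated at the end of each stage,

$$T\,\mathrm{Gap}(k)\le2L+\sum_{\text{stages}}\big(H-S(k)\big).\tag{7}$$

**Step 3: Part (a).** There is one stage, and $\bar b=B+\beta$. By (6) and Lemma 3, $H-S(k)\le\Gamma$. Then (7) gives $T\,\mathrm{Gap}(k)\le\Gamma+2L\le11D^2(B+\beta)/\alpha$.

**Step 4: Part (b).** Stage $s=0,1,\dots$ has scale $2^s\beta$ and constant $\Gamma_s=2^s\Gamma_0$. Fix $k$, and let $j\ge0$ be the least integer with $2^j\beta\ge\mathrm{Burst}(k)+\beta$. Then $j\le J$, because $T\beta\ge T+\beta$. Since $\bar b\le(J+2)b/2$ and $2^j\beta\le2(\mathrm{Burst}(k)+\beta)$,

$$\Gamma_j\le10D^2(J+2)\big(\mathrm{Burst}(k)+\beta\big)/\alpha.\tag{8}$$

*Stages $s\ge j$.* By (6), $S(l_0)\le S(k)$. Each such stage contributes at most $\Gamma_s$ to (7). If it ends by doubling, it contributes at most $-2\Gamma_s=-\Gamma_{s+1}$. These stages thus contribute at most $\Gamma_j$ in total.

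*Stages $s<j$.* Put $i=j-s$, so that $S(l_i)\le S(k)$ by (6). Just before the last round of the stage we have $S(l_0)-H<2\Gamma_s$, since no doubling has occurred and saving rounds only increase $H$. At that moment, Lemma 3 gives

$$2\Gamma_s>S(l_0)-H\ge\omega_i\big(S(l_0)-S(l_i)\big)-\Gamma_s .$$

Hence $S(l_0)-S(k)\le3\Gamma_s/\omega_i=6\Gamma_j$. Using Lemma 3 again, $H-S(k)\le\Gamma_s+6\Gamma_j$. The last round adds at most $1$, so the stage contributes at most $7\Gamma_j$.

Now (7) yields $T\,\mathrm{Gap}(k)\le2L+(7J+1)\Gamma_j\le7(J+2)\Gamma_j$. Substituting (8) completes the proof. ∎

**Proof of Corollary 1.** For $\eta\in(0,1]$ we have $e^\eta-1\le\eta(1+\eta)$. So Ville's inequality applies to $\eta\big(m_t(\pi)-(1+\eta)\mu_t\big)$. Except with probability $Te^{-L}\le\delta$, every interval satisfies $\sum_Im_t(\pi)\le(1+\eta)\sum_I\mu_t+L/\eta$. Then

$$\mathrm{Burst}(\pi)\le2A+L/\eta+(\eta-\epsilon)_+\alpha T.$$

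Take the better of $\eta=\epsilon$ (if $\epsilon>0$) and $\eta=\min\{1,\sqrt{L/(\alpha T)}\}$, and apply Theorem 1(b). ∎

## F Proof of Theorem 2

Part (a) adapts the spend-or-save dilemma (Mannor et al., 2009; Immorlica et al., 2022). Part (b) adapts the apple-tasting argument of Helmbold et al. (2000). All three parts use a stream of misses that nearly exhausts the budget while keeping a small burst.

### F.1 A Regulated Stream

Let $\xi_1,\dots,\xi_T$ be independent Bernoulli$(2\alpha)$ variables, and let $0\le w\le T/5$ be an integer. Set $X_0=0$ and

$$e_t=\xi_t\,\mathbb 1(t>w,\ X_{t-1}\le-1),\qquad X_t=X_{t-1}+e_t-\alpha .$$

We call $(e_t)$ the *regulated stream with delay $w$*. Put $\rho=3\ln T+2$.

**Lemma 4.** *Always $X_t\le0$. With probability at least $1-T^{-2}$, a predictor that misses exactly when $e_t=1$ has burst at most $\alpha w+\rho$. Moreover, $\mathbb E\sum_te_t\ge\alpha T-\rho-1$.*

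*Proof.* The first claim holds because $e_t=1$ requires $X_{t-1}\le-1$.

Since $2(1-1/e)>5/4$, we have $\mathbb Ee^{5\alpha/4-\xi_t}\le1$. By Ville's inequality and a union bound, with probability at least $1-T^{-2}$ every interval satisfies

$$\sum_{t\in I}(\xi_t-\alpha)\ge\alpha|I|/4-3\ln T.$$

For $t>w$, let $s$ be the last round in $(w,t]$ with $X_{s-1}>-1$, or $s=w$ if there is none. Then $e_r=\xi_r$ for $r\in(s,t]$, so

$$X_t\ge X_s+\alpha(t-s)/4-3\ln T.$$

In the first case $X_s\ge-2$, and in the second $X_s=-\alpha w$. Thus $X_t\in[-\alpha w-\rho,0]$ for all $t$, which bounds the burst. As $T\ge5w$, both cases give $X_T\ge-\rho$.

Finally, $\sum_te_t=\alpha T+X_T$, and $X_T\ge-\alpha T$ on the exceptional event. Taking expectations proves the last claim. ∎

**Conventions.** The hypotheses of each part imply $\ln T\ge4$, so $\rho+2\le4\ln T$.

Each construction draws the data independently of the learner, and the comparator has the required properties except with probability $2T^{-2}$. Since $\mathrm{Gap}\le1$, passing to a fixed sequence with those properties loses at most $2T^{-2}$ in expected gap.

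Let $\mathcal Y=\{1,2,3\}$. The *excess label count* is $3T\,\mathrm{Gap}(\pi^*)$. By *cut $j$*, for $0\le j<K$, we mean the scores $(1,\pi^{(j+1)},0)$ for the three labels. Under cut $j$, thresholds $k\le j$ give $\{1\}$, thresholds $j<k<K$ give $\{1,2\}$, and threshold $K$ gives $\mathcal Y$.

### F.2 Part (a)

Let $w=\lfloor B/(5\alpha)\rfloor$. In the first $w$ rounds, use cut $1$ and labels $y_t=1+\xi_t$. Afterwards use cut $K-1$, with one of two continuations. Let $u$ be the expected number of the first $w$ rounds in which the learner outputs $\{1\}$. It is the same for both continuations.

*First continuation.* All later labels are $1$, and $\pi^*$ is threshold $1$. Since $\mathbb Ee^{\xi_t-7\alpha/2}\le1$, with probability at least $1-T^{-3}$ the comparator misses at most $7\alpha w/2+3\ln T\le B$ times. The expected excess label count is at least $w-u$.

*Second continuation.* Later labels are $y_t=1+2e_t$, for the regulated stream with delay $w$, and $\pi^*$ is threshold $2$. By Lemma 4 it has at most $\alpha T$ misses, and its burst is at most $B$ with probability at least $1-T^{-2}$.

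Let $\phi$ be the expected number of later rounds in which the learner outputs $\mathcal Y$. Each such round avoids a miss with conditional probability at most $2\alpha$. Validity therefore gives

$$\alpha T\ge2\alpha u+(\alpha T-\rho-1)-2\alpha\phi .$$

The expected excess label count is at least $2\phi-u\ge u-(\rho+1)/\alpha$.

The larger of the two counts is at least

$$\frac12\Big(w-\frac{\rho+1}{\alpha}\Big)\ge\frac{B/5-4\ln T}{2\alpha}\ge\frac{B}{15\alpha}.$$

Dividing by $3T$ and subtracting $2T^{-2}$ leaves at least $B/(50\alpha T)$. ∎

### F.3 Part (b)

Use the regulated stream with delay $0$. Split the initial rounds into $R$ phases of length $\lfloor T/R\rfloor\ge R/(2\alpha)$. For $j\in[R+1]$, define instance $j$ as follows.

- Phase $i\le\min\{j,R\}$ uses cut $i$, and all later rounds use cut $0$.
- The label is $3$ whenever $e_t=1$. Otherwise it is $2$ in phases $i<j$, and $1$ elsewhere.

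The comparator is threshold $j$. It misses exactly when $e_t=1$, so Lemma 4 gives the required properties.

In instance $j$, let $u$ be the expected number of outputs $\{1\}$ in phases $i<j$, and let $\phi$ be the expected number of outputs $\mathcal Y$. Validity gives

$$\alpha T\ge(\alpha T-\rho-1)-2\alpha\phi+(1-2\alpha)u.$$

Since $\alpha\le1/8$ and $\rho+1\le R/10$,

$$\phi-u\ge\frac{u}{4\alpha}-\frac{R}{20\alpha}.\tag{9}$$

The expected excess label count is at least $\phi-u$ plus, if $j\le R$, the expected number of rounds of phase $j$ whose output is not $\{1\}$.

Suppose first that in instance $R+1$, each phase contains an output $\{1\}$ with probability at least $1/2$. Then $u\ge R/2$ in that instance. By (9), the count is at least $R/(8\alpha)-R/(20\alpha)$.

Otherwise, some phase $j\le R$ of instance $R+1$ contains no output $\{1\}$ with probability at least $1/2$. Through phase $j$, instances $j$ and $R+1$ give identical observations until the first output $\{1\}$ in that phase. So this event has the same probability in instance $j$. By (9), the count in instance $j$ is at least $R/(4\alpha)-R/(20\alpha)$.

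In both cases the count is at least $3R/(40\alpha)$. Dividing by $3T$ and subtracting $2T^{-2}$ proves the claim. ∎

### F.4 Part (c)

Let $\xi_t^1,\xi_t^2$ be indicators of disjoint events of probability $2\alpha$ each, independent across rounds. They drive two regulated streams $(e^i_t,X^i_t)$ with delay $0$. Let $h_t^i=2\alpha\,\mathbb 1(X_{t-1}^i\le-1)$, which is the conditional mean of $e_t^i$.

The label is $i+1$ if $e_t^i=1$, and $1$ if neither event occurs. For $i=1,2$, predictor $i$ offers $\mathcal Y\setminus\{i+1\}$ if $h_t^i>0$, and $\mathcal Y$ otherwise. It misses exactly when $e^i_t=1$, so Lemma 4 applies to both predictors.

Whenever the learner omits a label, it misses with conditional probability $2\alpha$. A valid learner thus omits at most $T/2$ labels in expectation. With $Z^i=\sum_t(e_t^i-h_t^i)$, predictor $i$ omits

$$\frac1{2\alpha}\sum_th_t^i=\frac{\alpha T+X_T^i-Z^i}{2\alpha}$$

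labels. Let $\pi^*$ be the predictor that omits more, and put $Z=Z^1-Z^2$. We have $X_T^i\le0$, $\mathbb EX_T^i\ge-\rho-1$ and $\mathbb E\max_i(-Z^i)=\mathbb E|Z|/2$. So the expected excess label count is at least

$$\frac{\mathbb E|Z|/2-2(\rho+1)}{2\alpha}.\tag{10}$$

The increments of $Z$ are bounded by $2$ in absolute value. Their conditional variances $h_t^1+h_t^2-(h_t^1-h_t^2)^2$ lie between $\frac34(h_t^1+h_t^2)$ and $4\alpha$. For $C$ large, Lemma 4 gives $\mathbb E\sum_th_t^i\ge2\alpha T/3$, and so $\mathbb EZ^2\ge\alpha T$. Rosenthal's inequality gives $\mathbb EZ^4=O((\alpha T)^2)$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}=\Omega(\sqrt{\alpha T}).$$

For $C$ large, (10) is therefore $\Omega(\sqrt{T/\alpha})$. Dividing by $3T$ and subtracting $2T^{-2}$ completes the proof. ∎
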